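\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}

\begin{document}

\begin{center}
{\LARGE\bfseries Convex Augmentation of Lifted Simulation-Error Minimization: A Horizon-Uniform Landscape That Identifies the System\par}
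\vspace{1em}
{\small\itshape Preprint. January 2027.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\leftskip=1cm\rightskip=1cm\noindent\textbf{Abstract.}
Donati and Lagoa lifted simulation-error minimization to a fit loss that
satisfies a Polyak--{\L}ojasiewicz (PL) inequality with a constant independent
of the horizon $N$. The minimizers of that loss say nothing about the
parameter, and the penalized loss that does identify it can have spurious local
minimizers. We prove a horizon-uniform PL inequality for a loss that
identifies. It is the penalized loss plus an explicit convex function of $O(N)$
variables. For a bounded trajectory, under uniform identifiability and for
per-step noise below a threshold independent of $N$, the inequality holds on the
whole space, and the only stationary point is the global minimizer of the
penalized loss. Gradient descent therefore reaches that minimizer from every
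start, at a linear rate independent of $N$. We need no rank condition on the
output map, no stability and no hypothesis on the iterates. The cost is
exponential in the model dimension, and we show that an exponential cost is
unavoidable. We also determine the best PL constant of the original fit loss.
\par}

\section{Introduction}
\label{sec:intro}

A dynamical model intended for simulation or control is best judged by how well
its free run reproduces measured data. The resulting criterion, the
\emph{simulation error}, is hard to minimize on long records. Without
contraction, its smoothness constants can grow exponentially with the horizon
$N$, and local minimizers proliferate~\cite{ribeiro}. Multiple
shooting~\cite{bock} tames this growth by treating intermediate states as
unknowns, but the problem stays nonconvex.

Additional unknowns can also remove spurious
minimizers~\cite{kawaguchi,crane}. In overparameterized least
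squares~\cite{liu} they lead to the Polyak--{\L}ojasiewicz (PL) inequality,
and thus to linear convergence of gradient descent~\cite{polyak,karimi}. Donati
and Lagoa~\cite{DL}, whose work is the closest to ours, brought this mechanism
to nonlinear identification by giving every step a free correction. Their main
theorem is a PL inequality for the resulting fit loss, with a constant
independent of $N$, on any region where the output map is a uniform submersion
and the state Jacobian is bounded. However, every parameter value attains zero
fit loss. The parameter is recovered by penalizing the corrections, and for that
step their convergence guarantee is local and assumes noiseless data.

For losses that do identify, global convergence of gradient methods is known
for classes of linear systems~\cite{hardt}. For nonlinear systems, observability
gives horizon-uniform second-order conditions near a solution~\cite{shin}, and
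exact solutions of estimation problems have error bounds~\cite{mhe} and
turnpike properties~\cite{turnpike,turnpikeid}. These results do not say how to
reach the solution from an arbitrary start. Global methods discretize the states
or the parameters~\cite{larson,meijer}, possibly followed by local
refinement~\cite{richter}, or they pass to linear programs over occupation
measures and local marginals~\cite{lasserre,wainwright}. On a fixed grid, such a
program is accurate only up to the mesh.

This paper obtains the PL inequality and identification from a single loss. Let
$F(u)$ be the penalized loss of~\cite{DL} with the corrections minimized out,
where $u$ collects the parameter $\theta$ and the lifted states $z_k$. We give
each step a vector $p_k$ of weights on a fixed grid, with barycenter $m(p_k)$,
and minimize
\[
  \cL(u,p)=F(u)+\kappa'\sum_{k=1}^N
  \big(\norm{(\theta,z_{k-1},z_k)-m(p_k)}-R\big)_+^2+\kappa\,Q(p).
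\]
Here $Q$ is a convex, piecewise quadratic form of the local-marginal relaxation,
and neither the grid nor the constants $\kappa,\kappa',R$ depend on $N$. The
middle term is inactive at the solution, so the grid causes no bias. Elsewhere,
the two convex terms outweigh the negative curvature of $F$. The main difficulty
is to show that the middle term is inactive at \emph{every} step, although
noise, discretization error and violations of consistency between the $p_k$ may
each add up to order $N$, and although $\theta$ couples all steps.

The result, Theorem~\ref{thm:main}, is a horizon-uniform PL inequality that
holds on the whole space and requires no rank condition on the output map. The
minimizer is the true configuration on noiseless records and the global
minimizer of the penalized loss on slightly noisy ones. Two questions left open
in~\cite{DL} are settled in this setting: convergence needs no hypothesis on the
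iterates, and the parameter error is bounded uniformly in $N$ without
contraction.

There is a price. The PL inequality of~\cite{DL} needs neither identifiability
nor a noise bound, whereas ours needs both, together with a box containing the
trajectory. Moreover, the size of the grid and the inverse step size are
exponential in the model dimension, so the result concerns the landscape and is
not a practical algorithm. We show that the identifiability inequality and an
exponential cost are both necessary. For the fit loss itself, we also weaken the
hypotheses of the theorem of~\cite{DL} and replace its constant by the optimal
one.

\paragraph{Outline.}
Section~\ref{sec:lifted} recalls the lifted losses and finds the best constant
for the fit. Section~\ref{sec:formulation} defines the augmented loss, and
Section~\ref{sec:geometry} establishes its PL inequality.
Section~\ref{sec:ident} examines the identifiability condition and the cost.
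Sections~\ref{sec:examples} and~\ref{sec:conclusions} contain examples and
conclusions. Appendix~\ref{app:notation} lists the symbols, and
Appendix~\ref{app:proofs} holds the longer proofs.

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean and spectral norms, and $\norm{\cdot}_1$
and $\norm{\cdot}_\infty$ for the sum and maximum norms. Jacobians are denoted
by $\partial$, and $t_+\eqdef\max\{t,0\}$. The distribution of a random element
$Y$ of a finite set is the probability vector $\law(Y)$.

\section{Lifted simulation-error minimization}
\label{sec:lifted}

A record $y_1,\dots,y_N\in\R^{n_y}$ is to be explained by the model
\[
  x_{k+1}=f(x_k,\theta),\qquad y_k=g(x_k),\qquad
  x_k\in\R^{n_x},\quad\theta\in\R^{n_\theta}.
\]

\begin{assumption}[Smoothness]\label{ass:smooth}
Both $f$ and $g$ are differentiable, with locally Lipschitz Jacobians.
\end{assumption}

With lifted states $z_0,\dots,z_N$ and corrections $d_1,\dots,d_N$, the losses
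of~\cite{DL} are
\[
  L_\gamma(\theta,z,d)\eqdef\sum_{k=1}^N
  \big(\norm{e_k}^2+\norm{s_k}^2+\gamma\norm{d_k}^2\big),\qquad\gamma\ge0,
\]
where $e_k\eqdef z_k-f(z_{k-1},\theta)-d_k$ and $s_k\eqdef y_k-g(z_k)$. Put
$A_k\eqdef\partial_xf(z_{k-1},\theta)$ and $C_k\eqdef\partial g(z_k)$.
Theorem~1 of~\cite{DL} states that, wherever
\begin{equation}\label{eq:DLhyp}
  n_y\le n_x,\qquad\sigma_{\min}(C_k)\ge\underline c>0,\qquad
  \norm{A_k}\le\bar a\qquad\text{for all }k,
\end{equation}
one has $\frac12\norm{\nabla L_0}^2\ge\mu_0L_0$, with
\[
  \mu_0\eqdef\min\Big\{\frac{2(\Omega+1)}{2\Omega+1},\
  \frac{\underline c^{\,2}}{\Omega+1}\Big\},\qquad\Omega\eqdef(1+\bar a)^2 .
\]
The following proposition shows how far this constant can be raised. It also
shows that $A_{k+1}$ need only be bounded on a subspace of dimension $n_y$.

\begin{proposition}[Best constant for the fit loss]\label{prop:sharp}
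Let Assumption~\ref{ass:smooth} hold. Suppose that, at a given point, each $C_k$
has a right inverse $R_k$ with $\norm{R_k}\le1/\underline c$ and, if $k<N$,
$\norm{A_{k+1}R_k}\le\bar a/\underline c$. This is implied by
\eqref{eq:DLhyp}. Then $\frac12\norm{\nabla L_0}^2\ge\mu_\sharp L_0$ at that
point, where
\[
  \mu_\sharp\eqdef1+\Omega+\underline c^{\,2}
  -\sqrt{(1+\Omega+\underline c^{\,2})^2-4\underline c^{\,2}} .
\]
No larger constant is valid for all models and horizons satisfying
\eqref{eq:DLhyp}.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

Thus $\mu_\sharp\ge\mu_0$, and $\mu_\sharp/\mu_0\to2$ as $\underline c\to0$ or
$\bar a\to\infty$. A better constant does not help to identify the system,
however. Every $\theta$ can be completed to a zero of $L_0$, while for
$\gamma>0$ no global PL inequality holds in general
\cite[Props.~2 and~4]{DL}. Two questions remain.
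\begin{itemize}
\item[(Q1)] Can one write down, from one-step evaluations of the model, a loss
that satisfies a horizon-uniform PL inequality everywhere \emph{and} has the
same minimizer as $L_\gamma$, $\gamma>0$?
\item[(Q2)] What does this require of the system, and what does it cost?
\end{itemize}

\section{Problem formulation}
\label{sec:formulation}

\subsection{The penalized loss on a box}

Fix $\gamma>0$ and compact boxes $\Theta\subset\R^{n_\theta}$ and
$X\subset\R^{n_x}$ in which the parameter and the states are sought. A
\emph{configuration} is a vector $u=(\theta,z_0,\dots,z_N)$, and its $k$-th
\emph{step} is $u_{[k]}\eqdef(\theta,z_{k-1},z_k)\in\R^n$, where
$n\eqdef n_\theta+2n_x$. Let $\cU\eqdef\Theta\times X^{N+1}$ and
$\cB\eqdef\Theta\times X\times X$. Since $\theta$ occurs in all $N$ steps, we
measure configurations by
\begin{equation}\label{eq:norms}
  \norm{u}_N^2\eqdef N\norm{\theta}^2+\sum_{k=0}^N\norm{z_k}^2,\qquad
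  D(u)\eqdef\sum_{k=1}^N\norm{u_{[k]}}^2 ,
\end{equation}
which satisfy $\norm{u}_N^2\le D(u)\le2\norm{u}_N^2$.

Let $\bar\gamma\eqdef\gamma/(1+\gamma)$, and fix a smooth, compactly supported
function $\chi$ on $\R^n$ that equals $1$ on $\cB$. For $\xi=(\theta,x,x')$,
define
\begin{equation}\label{eq:F}
  r_k(\xi)\eqdef\chi(\xi)
  \begin{bmatrix}\sqrt{\bar\gamma}\,(x'-f(x,\theta))\\ y_k-g(x')\end{bmatrix},
  \qquad\ell_k\eqdef\norm{r_k}^2,\qquad
  F(u)\eqdef\sum_{k=1}^N\ell_k(u_{[k]}).
\end{equation}
The minimum of $L_\gamma$ over $d$ is attained at
$d_k=(z_k-f(z_{k-1},\theta))/(1+\gamma)$, so $F=\min_dL_\gamma$ on $\cU$.

By Assumption~\ref{ass:smooth}, there is $H\ge1$ such that, for all $k$ and all
$\xi,\xi'\in\R^n$,
\begin{equation}\label{eq:H}
  \norm{r_k(\xi)}\le H,\qquad\norm{\partial r_k(\xi)}\le H,\qquad
  \norm{\partial r_k(\xi)-\partial r_k(\xi')}\le H\norm{\xi-\xi'} .
\end{equation}
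We take $H$ large enough to bound also the diameter of $\cB$ and the norms of
its points. It depends on the record only through $\max_k\norm{y_k}$. By
\eqref{eq:H}, $\nabla\ell_k$ is $4H^2$-Lipschitz.

Let $u^\star=(\theta^\star,z_0^\star,\dots,z_N^\star)$ be the true
configuration. Process noise, unmodeled dynamics and measurement noise are
measured together by
\begin{equation}\label{eq:nu}
  \nu\eqdef\max_k\norm{r_k(u^\star_{[k]})}.
\end{equation}

\begin{assumption}[Uniform identifiability]\label{ass:ident}
There is $\sigma\in(0,1]$ such that $\cB$ contains the ball of radius $\sigma$
around each $u^\star_{[k]}$, and
\begin{equation}\label{eq:ident}
  \sum_{k=1}^N\norm{r_k(u_{[k]})-r_k(u^\star_{[k]})}^2\ge\sigma^2D(u-u^\star)
  \qquad\forall\,u\in\cU .
\end{equation}
\end{assumption}

On a noiseless record, the identifiability condition of~\cite{DL} implies
\eqref{eq:ident} for some $\sigma>0$. If its quantitative form holds on
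recurring windows of fixed length, $\sigma$ is independent of $N$
(Section~\ref{sec:ident}). The assumption does not exclude spurious local
minimizers (Section~\ref{sec:examples}).

\subsection{The augmented loss}
\label{subsec:augmented}

Set
\begin{equation}\label{eq:const1}
  \Gamma\eqdef\frac{8H^2}{\sigma^2}\ge8,\qquad\rho\eqdef\frac1\Gamma,\qquad
  h\eqdef\frac{\rho^3}{100}.
\end{equation}
Choose finite sets $\Theta_h\subset\Theta$ and $X_h\subset X$ that come within
distance $h$ of every point of $\Theta$ and $X$. The grid
$\cG\eqdef\Theta_h\times X_h\times X_h$ has $M$ points, and
$M\le(1+H\sqrt n/h)^n$ can be achieved. Set
\begin{equation}\label{eq:const2}
  \Lambda\eqdef\frac{5000H^2M^3}{h^8},\qquad\kappa\eqdef\frac{49H^4M}{h^2}.
\end{equation}

Each step receives an unconstrained vector $p_k\in\R^{\cG}$. Let
$\Delta\subset\R^\cG$ be the probability simplex, and let
$m(p_k)\eqdef\sum_{\xi\in\cG}p_k(\xi)\,\xi$. The marginals of $p_k$ are
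\[
  Pp_k(\theta)\eqdef\sum_{x,x'}p_k(\theta,x,x'),\quad
  P^-p_k(\theta,x)\eqdef\sum_{x'}p_k(\theta,x,x'),\quad
  P^+p_k(\theta,x')\eqdef\sum_{x}p_k(\theta,x,x').
\]
If the $p_k$ were the laws of the steps of one random configuration, the
mismatches
\[
  a_k(p)\eqdef Pp_k-\frac1N\sum_{l=1}^NPp_l\quad(1\le k\le N),\qquad
  b_k(p)\eqdef P^+p_k-P^-p_{k+1}\quad(1\le k<N)
\]
would vanish. Put $b_0=b_N\eqdef0$ and
$W(p)\eqdef\frac12\sum_{k=1}^N(\norm{a_k(p)}^2+\norm{b_k(p)}^2)$. Regarding
$\ell_k$ also as the vector of its values on $\cG$, define
\begin{equation}\label{eq:Q}
  Q(p)\eqdef\sum_{k=1}^N\Big(\inner{\ell_k}{p_k}+\frac{h^2}2\norm{p_k}^2
  +\frac{\Lambda^2}2\dist(p_k,\Delta)^2\Big)+\Lambda W(p).
\end{equation}
This function is continuously differentiable and $h^2$-strongly convex. We
denote its minimizer by $\hat p$. The \emph{augmented loss} is the function of
$\omega=(u,p)$ given by
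\begin{equation}\label{eq:L}
  \cL(\omega)\eqdef F(u)+24H^2\sum_{k=1}^N\psi\big(u_{[k]}-m(p_k)\big)
  +\kappa\,Q(p),\qquad\psi(t)\eqdef\Big(\norm t-\frac\rho8\Big)_+^2 .
\end{equation}
The difference $\cL-F$ is convex, and one evaluation of $\nabla\cL$ has a cost
linear in $N$. We write $\norm\omega_N^2\eqdef\norm u_N^2+\norm p^2$. The dual
norm $\norm{\cdot}_*$ weights the squared $\theta$-block by $1/N$, so it is at
most the Euclidean norm.

\section{Optimization geometry}
\label{sec:geometry}

We show that the minimizers of $F$ and of $Q$ are both close to the truth at
every step. They are then compatible with each other, and the PL inequality
follows.

\subsection{The penalized loss near the truth}

The first lemma charges the nonconvexity of $F$ to the individual steps that are
far from the truth.

\begin{lemma}[Monotonicity up to distant steps]\label{lem:mono}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:ident} hold, with $\nu\le h$. Let
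$u,u'$ be any configurations and $v\eqdef u-u'$. Let
$\cI\subseteq\{1,\dots,N\}$ contain every $k$ for which $u_{[k]}$ or $u'_{[k]}$
is farther than $\rho$ from $u^\star_{[k]}$. Then
\[
  \inner{\nabla F(u)-\nabla F(u')}{v}\ge
  \sigma^2D(v)-6H^2\sum_{k\in\cI}\norm{v_{[k]}}^2 .
\]
\end{lemma}
\begin{proof}
Let $J_k\eqdef\partial r_k(u^\star_{[k]})$. Applying \eqref{eq:ident} to
$u^\star+\varepsilon v$ and letting $\varepsilon\to0$ gives
$\sum_k\norm{J_kv_{[k]}}^2\ge\sigma^2D(v)$. Write $\xi=u_{[k]}$,
$\xi'=u'_{[k]}$ and $\delta=\xi-\xi'$. The $k$-th term of the left-hand side is
\[
  \inner{\nabla\ell_k(\xi)-\nabla\ell_k(\xi')}{\delta}
  =2\inner{\partial r_k(\xi)\delta}{\bar J\delta}
  +2\inner{(\partial r_k(\xi)-\partial r_k(\xi'))\delta}{r_k(\xi')},
\]
where $\bar J$ is the average of $\partial r_k$ on the segment from $\xi'$ to
$\xi$. If $k\notin\cI$, then $\partial r_k(\xi)$ and $\bar J$ are within $H\rho$
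of $J_k$, and $\norm{r_k(\xi')}\le\nu+H\rho\le2H\rho$. The term is then at least
$2\norm{J_k\delta}^2-8H^2\rho\norm\delta^2
=2\norm{J_k\delta}^2-\sigma^2\norm\delta^2$. If $k\in\cI$, it is at least
$-4H^2\norm\delta^2\ge2\norm{J_k\delta}^2-6H^2\norm\delta^2$. Summing over $k$
proves the claim.
\end{proof}

By \eqref{eq:ident} and the triangle inequality,
\begin{equation}\label{eq:param}
  \sigma\norm{\theta-\theta^\star}\le\sqrt{F(u)/N}+\sqrt{F(u^\star)/N}
  \qquad\forall\,u\in\cU .
\end{equation}
The same argument controls the states only on average. To control a single
state, we use optimality under local changes. The resulting estimate is of
turnpike type~\cite{turnpike}, and its proof uses Widman's hole-filling
device~\cite{widman}.

\begin{definition}[Local near-optimality]\label{def:opt}
Let $X'\subseteq X$, $\delta\ge0$, $k\in\{0,\dots,N\}$, and let $T\ge1$ be an
integer. A configuration $u\in\Theta\times(X')^{N+1}$ is
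\emph{$(\delta,T)$-optimal in $X'$ around $k$} if $F(u)\le F(u')+(2t+2)\delta^2$
whenever $t\in\{0,\dots,T-1\}$ and $u'$ is obtained from $u$ by replacing the
states $z_l$ with $|l-k|\le t$ by points of $X'$.
\end{definition}

\begin{lemma}[Localization]\label{lem:loc}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:ident} hold, and let $X'$ contain
a point within distance $\delta$ of each $z_l^\star$. If $u$ is
$(\delta,T)$-optimal in $X'$ around $k$, then
\[
  \norm{z_k-z_k^\star}\le2\Gamma\big(\norm{\theta-\theta^\star}+\nu+2\delta\big)
  +H\sqrt{(2T+1)\,e^{-T/(1+\Gamma)}} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:loc}.\end{proof}

\begin{proposition}[The minimizer of the penalized loss]\label{prop:F}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:ident}, every minimizer $\hat u$
of $F$ over $\cU$ satisfies
\begin{equation}\label{eq:uhat}
  \norm{\hat\theta-\theta^\star}\le\frac2\sigma\sqrt{\frac{F(u^\star)}N}
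  \le\frac{2\nu}\sigma,\qquad
  \max_k\norm{\hat u_{[k]}-u^\star_{[k]}}\le2\Gamma^2\nu .
\end{equation}
If $\nu\le h$, the minimizer is unique, $\nabla F(\hat u)=0$, and
$\frac12\norm{\nabla F(u)}_*^2\ge\sigma^2(F(u)-F(\hat u))$ on the tube
$\{u:\max_k\norm{u_{[k]}-u^\star_{[k]}}\le\rho\}$.
\end{proposition}
\begin{proof}
Minimizers exist by compactness, and the first bound follows from
\eqref{eq:param}. A minimizer is $(0,T)$-optimal in $X$ around every $k$, for
every $T$. Letting $T\to\infty$ in Lemma~\ref{lem:loc} and using
$2/\sigma\le\Gamma/4$ gives
$\norm{\hat z_k-z_k^\star}\le2\Gamma(\Gamma/4+1)\nu\le\frac34\Gamma^2\nu$, which
yields the second bound. If $\nu\le h$, then $2\Gamma^2\nu\le\rho/50$, so all
minimizers lie in the tube. The tube is convex, and it is interior to $\cU$
because $\rho<\sigma$. By Lemma~\ref{lem:mono} with $\cI=\emptyset$, $F$ is
$\sigma^2$-strongly convex on it in the norm $\norm\cdot_N$. The remaining
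claims follow.
\end{proof}

The local guarantee of \cite[Lemma~2]{DL} holds for noiseless data, on a
Euclidean ball whose radius is shared among all steps. Here each step has its
own allowance $\rho$, and noise is admitted. The bound \eqref{eq:uhat} also has
no counterpart of the factor $S_N$ of \cite[Thm.~4]{DL}, which grows
exponentially for expanding dynamics.

\subsection{The convex term and its minimizer}

Exactly consistent marginals on a chain come from a joint
distribution~\cite{wainwright}. In $Q$, consistency is only penalized, with a
weight that does not grow with $N$. The next lemma shows that this is enough,
for every model and every record.

\begin{lemma}[Representation of the minimizer of $Q$]\label{lem:Q}
Under Assumption~\ref{ass:smooth}, there is a random configuration
$U\in\Theta_h\times X_h^{N+1}$ such that
\begin{enumerate}
\item[(i)] $\norm{\hat p_k-\law(U_{[k]})}_1\le5h^2$ for every $k$;
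\item[(ii)] $\sqrt{\E F(U)/N}\le\sqrt{\min_{\cU}F/N}+5Hh$;
\item[(iii)] for every $k$ and $T$, $U$ is $(h,T)$-optimal in $X_h$ around $k$
with probability at least $1-4Th^2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:Q}.\end{proof}

Part (ii) locates the parameter. Part (iii) then locates each state, with no
union bound over the horizon.

\begin{proposition}[Accuracy of the barycenters]\label{prop:bary}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:ident}, with $\nu\le h$,
\[
  \max_k\norm{m(\hat p_k)-u^\star_{[k]}}\le7\Gamma^2h .
\]
\end{proposition}
\begin{proof}
Write $U=(\vartheta,Z_0,\dots,Z_N)$. By \eqref{eq:param}, Jensen's inequality
and Lemma~\ref{lem:Q}(ii),
\[
  \E\norm{\vartheta-\theta^\star}\le(2\nu+5Hh)/\sigma\le7Hh/\sigma\le\Gamma h .
\]
Take $T\eqdef\lceil1/h\rceil\le2/h$. Since $T\ge100\Gamma^3\ge51200$, we have
$1+\Gamma\le T^{1/3}$ and
\[
  e^{T/(1+\Gamma)}\ge e^{T^{2/3}}\ge T^4/6!\ge(2T+1)T^2 .
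\]
The last term in Lemma~\ref{lem:loc} is therefore at most $Hh$. The event in
Lemma~\ref{lem:Q}(iii) fails with probability at most $8h$, and
$\norm{Z_k-z_k^\star}\le H$ always holds. As $H\le\Gamma/8$ and $\Gamma\ge8$,
\[
  \E\norm{Z_k-z_k^\star}\le2\Gamma(\Gamma h+3h)+9Hh\le3\Gamma^2h
  \qquad(0\le k\le N).
\]
Finally, Lemma~\ref{lem:Q}(i) gives $\norm{m(\hat p_k)-\E U_{[k]}}\le5Hh^2$, and
$5Hh^2+\Gamma h+6\Gamma^2h\le7\Gamma^2h$.
\end{proof}

\subsection{Global PL and its consequences}

Propositions~\ref{prop:F} and~\ref{prop:bary} give
\begin{equation}\label{eq:slack}
  \norm{\hat u_{[k]}-m(\hat p_k)}\le9\Gamma^2h<\rho/8\qquad\text{for every }k .
\end{equation}
Hence the middle term of \eqref{eq:L} vanishes near $(\hat u,\hat p)$. If a step
of $u$ moves far from $\hat u$, then either this term becomes active or $p_k$
moves far from $\hat p_k$. Either effect pays for the loss of monotonicity in
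Lemma~\ref{lem:mono}. This yields a restricted secant inequality in the sense
of~\cite{zhang}, and then the PL inequality.

\begin{theorem}[Global PL with identification and a horizon-uniform constant]
\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:ident} hold, with $\nu\le h$. Let
$\hat u$ be the global minimizer of $F=\min_dL_\gamma$ over $\cU$, which equals
$u^\star$ if $\nu=0$, and let $\hat\omega\eqdef(\hat u,\hat p)$.
\begin{enumerate}
\item[(i)] The point $\hat\omega$ is the only stationary point of $\cL$ and its
global minimizer. For every $\omega$,
\[
  \inner{\nabla\cL(\omega)}{\omega-\hat\omega}\ge
  \sigma^2\norm{\omega-\hat\omega}_N^2,\qquad
  \cL(\omega)-\cL(\hat\omega)\ge\frac{\sigma^2}2\norm{\omega-\hat\omega}_N^2 .
\]
\item[(ii)] For every $\omega$,
\begin{equation}\label{eq:PL}
  \tfrac12\norm{\nabla\cL(\omega)}^2\ge\tfrac12\norm{\nabla\cL(\omega)}_*^2
  \ge\mu\,\big(\cL(\omega)-\cL(\hat\omega)\big),\qquad
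  \mu\eqdef\frac{\sigma^4}{6H^2}.
\end{equation}
\item[(iii)] For all $\omega,\omega'$, one has
$\norm{\nabla\cL(\omega)-\nabla\cL(\omega')}_*\le\beta\norm{\omega-\omega'}_N$,
with $\beta\eqdef2\kappa\Lambda^2$.
\end{enumerate}
Given the boxes, $H$ and $\sigma$, none of $\mu$, $\beta$, $h$ and $M$ depends
on $N$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

Gradient descent in the norm $\norm\cdot_N$ uses the step $\eta$ for $z$ and
$p$, and the step $\eta/N$ for $\theta$. It is ordinary gradient descent in the
variables $(\sqrt N\theta,z,p)$.

\begin{corollary}[Identification from every start]\label{cor:gd}
Under the hypotheses of Theorem~\ref{thm:main}, this iteration with
$0<\eta\le1/\beta$ satisfies, for every $\omega^0$,
\[
  \norm{\omega^t-\hat\omega}_N^2\le\frac\beta{\sigma^2}(1-\mu\eta)^t
  \norm{\omega^0-\hat\omega}_N^2 .
\]
In particular, if $u^0\in\cU$ and all $p_k^0\in\Delta$, then
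\[
  \norm{\theta^t-\theta^\star}\le
  \frac{2H\sqrt\beta}\sigma\,(1-\mu\eta)^{t/2}+\frac{2\nu}\sigma .
\]
\end{corollary}
\begin{proof}
By (iii), each iteration lowers $\cL$ by at least
$\frac\eta2\norm{\nabla\cL}_*^2$. By (ii), the gap
$\cL(\omega^t)-\cL(\hat\omega)$ therefore contracts by the factor $1-\mu\eta$.
By (i) and (iii), the gap lies between $\sigma^2/2$ and $\beta/2$ times
$\norm{\omega^t-\hat\omega}_N^2$, which proves the first claim. For the second,
Lemma~\ref{lem:Q}(i) gives $\norm{p_k^0-\hat p_k}\le\sqrt2+5h^2\le\sqrt3$, so
$\norm{\omega^0-\hat\omega}_N^2\le N(H^2+3)\le4NH^2$. Now use
$N\norm{\theta^t-\hat\theta}^2\le\norm{\omega^t-\hat\omega}_N^2$ and
\eqref{eq:uhat}.
\end{proof}

This answers (Q1). The proofs use only \eqref{eq:H} and
Assumption~\ref{ass:ident}, so they also cover time-varying models and known
inputs.

\begin{remark}[A coarse estimate can replace the grid]
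If points within $\rho/10$ of the $u^\star_{[k]}$ are known, one may put them in
place of the $m(p_k)$ in \eqref{eq:L} and delete $p$ and $Q$. Since
$\rho/10+\rho/50<\rho/8$, the proof of Theorem~\ref{thm:main} still applies, with
the same $\mu$ and with $\beta=104H^2$.
\end{remark}

\section{Identifiability and cost}
\label{sec:ident}

\subsection{Uniform identifiability from finite windows}

Let $u^\star\in\cU$ and $d_l^\star\eqdef z_l^\star-f(z_{l-1}^\star,\theta^\star)$.
Fix a window length $T_0\le N$ and $\upsilon\in(0,1]$. For $0\le k\le N-T_0$,
let $\Upsilon_k(\theta,x)$ collect the outputs at times $k+1,\dots,k+T_0$ of the
run $x_k=x$, $x_l=f(x_{l-1},\theta)+d_l^\star$. Call $k$ \emph{informative} if
\[
  \norm{\Upsilon_k(\theta,x)-\Upsilon_k(\theta^\star,z_k^\star)}\ge
  \upsilon\norm{(\theta,x)-(\theta^\star,z_k^\star)}
  \qquad\forall\,(\theta,x)\in\Theta\times X .
\]
For noiseless data this is Assumption~6 of~\cite{DL}, imposed on one window.
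Conditions of this kind are customary in moving horizon estimation~\cite{mhe}.
Since $d_l^\star\in X-f(X,\Theta)$, all such runs stay in a compact set
$X^+\supseteq X$ determined by $f$, the boxes and $T_0$. Let $H_0$ be a Lipschitz
constant of $f$ on $X^+\times\Theta$ and of $g$ on $X^+$.

\begin{proposition}[Recurring informative windows]\label{prop:window}
Let Assumption~\ref{ass:smooth} hold, and suppose that $(j-T_0,j]$ contains an
informative time for every $j\in\{0,\dots,N-T_0\}$. Then \eqref{eq:ident} holds
with $\sigma=\upsilon\sqrt{\bar\gamma}/C$, where $C\ge1$ depends only on $T_0$
and $H_0$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:window}.\end{proof}

Assumption~\ref{ass:ident} then holds uniformly in $N$, after decreasing
$\sigma$, provided the truth keeps a fixed distance from the boundary of the
boxes. No stability is involved.

For a single noiseless record, take $T_0=N$. Assumption~5 of~\cite{DL}, on
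$\Theta\times X$, says that only $(\theta^\star,z_0^\star)$ reproduces the record
and that $\partial\Upsilon_0$ has full column rank there. By compactness, time
$0$ is then informative for some $\upsilon>0$. If the truth is interior to the
boxes, Corollary~\ref{cor:gd} thus gives global convergence to it under the
identifiability condition that gives local convergence in~\cite{DL}.

\begin{remark}[Necessity]
Let $\nu=0$. Every $u\in\cU$ could have produced the record, under disturbances
of energy $F(u)$. Suppose that some estimate $\tilde u$, however computed, is
stable in the sense that $D(\tilde u-u)\le C^2F(u)$ for all these $u$. Taking
$u=u^\star$ gives $\tilde u=u^\star$, and the stability bound becomes
\eqref{eq:ident} with $\sigma=1/C$. Inequality \eqref{eq:ident} is therefore
necessary for stable recovery of the parameter and the states.
\end{remark}

\subsection{The cost of identification}

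The constant $\mu$ does not involve the grid, but $M$ and $\beta$ can be as
large as $(H\sqrt n/\sigma)^{O(n)}$. The fit loss has no such dependence. The
hidden-bump argument of global optimization~\cite{nemirovski} shows that every
method that identifies must have one.

\begin{proposition}[An exponential cost is unavoidable]\label{prop:lower}
Fix $\gamma>0$ and $n_\theta$. There are boxes and constants $H,c>0$ with the
following property. For all integers $K,N\ge2$, there are $K^{n_\theta}$ models,
with a common output map and record, that satisfy
Assumptions~\ref{ass:smooth} and~\ref{ass:ident} and \eqref{eq:H} with $\nu=0$
and $\sigma=c/K^2$, as well as \eqref{eq:DLhyp} with $\underline c=\bar a=1$.
Any deterministic method that evaluates $f$ and its derivatives at fewer than
$(c/\sigma)^{n_\theta/2}-1$ points has a parameter error of at least $1/K$ on
one of these models.
\end{proposition}
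\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

This completes the answer to (Q2).

\section{Examples}
\label{sec:examples}

\subsection{A partially observed chaotic system}

Consider the H\'enon map $f(x,\theta)=(1-\theta x_1^2+x_2,\ 0.3\,x_1)$ with
$g(x)=x_1$, which includes the classical case $\theta^\star=1.4$. With
$y_0\eqdef x_1$, the outputs of an undisturbed run from $x=(x_1,x_2)$ obey
$y_{l+1}=1-\theta y_l^2+0.3\,y_{l-1}$ for $l\ge1$. Hence $y_2,y_3,y_4$ cannot all
vanish, and
\[
  \theta=\frac{\sum_{l=2}^4(1+0.3\,y_{l-1}-y_{l+1})}{y_2^2+y_3^2+y_4^2},\qquad
  x_1=\frac{y_2-1+\theta y_1^2}{0.3},\qquad x_2=y_1-1+\theta x_1^2 .
\]
The map $(\theta,x)\mapsto(y_1,\dots,y_5)$ thus has a smooth left inverse, which
is Lipschitz on the compact image of $\Theta\times X$, say with constant
$1/(2\upsilon)$, $\upsilon\le1$. Small enough disturbances change the Jacobian of
this map by at most $\upsilon$ on the box. Every time is then informative, with
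$T_0=5$. Theorem~\ref{thm:main} applies, with the same constants for all $N\ge5$,
to every orbit with sufficiently small $\nu$ that stays in a fixed compact set.

\subsection{A spurious minimizer at every weight}

Adapting the fold benchmark of~\cite{DL}, let $f(x,\theta)=\alpha(\theta)-x$ and
$g(x)=x$, with $\alpha(\theta)=\theta^3-3\theta$, $\theta^\star=3$ and no noise.
All orbits have period at most two. Two consecutive outputs are
$\alpha(\theta)-x$ and $x$, and
\[
  |\alpha(\theta)-18|=|\theta-3|\,(\theta^2+3\theta+6)\ge\tfrac{15}4|\theta-3| .
\]
So every time is informative, with $T_0=2$. For $N\ge2$ and $\gamma>0$,
$L_\gamma$ is a positive definite quadratic form in the deviation of
$(\alpha,z,d)$ from its true value. Hence $\min_{z,d}L_\gamma$ is a positive
multiple of $(\alpha(\theta)-18)^2$, which has a nonglobal local minimum at
$\theta=-1$. The penalized loss thus has a spurious local minimizer at every
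weight, whereas $\cL$ satisfies \eqref{eq:PL} uniformly in $N$.

\section{Conclusions}
\label{sec:conclusions}

A horizon-uniform PL inequality need not be bought with identifiability. After
an explicit convex term is added, the penalized lifted loss satisfies such an
inequality on the whole space and keeps its global minimizer
(Theorem~\ref{thm:main}). Gradient descent then identifies the system from any
start, with a rate, a noise threshold and an error bound that do not depend on
the horizon (Corollary~\ref{cor:gd}).

Some exponential dependence on the dimension is intrinsic
(Proposition~\ref{prop:lower}), but we have not optimized the exponents, and the
admissible step and noise level are very small. The construction also uses a
known lower bound on $\sigma$. Sharper constants, adaptive grids and records
with occasional large outliers remain to be studied.

\appendix
\section{Notation}
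\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$u$, $u_{[k]}$, $\cU$, $\cB$ & configuration, its $k$-th step, and their boxes & Sec.~\ref{sec:formulation}\\
$\norm\cdot_N$, $D$ & weighted norm; sum of squared steps & \eqref{eq:norms}\\
$r_k$, $\ell_k$, $F$ & step residual, step cost, penalized loss & \eqref{eq:F}\\
$H$, $\nu$, $\sigma$ & one-step bound, noise level, identifiability modulus & \eqref{eq:H}--\eqref{eq:ident}\\
$\Gamma$, $\rho$, $h$ & $8H^2/\sigma^2$; tube radius; mesh and noise threshold & \eqref{eq:const1}\\
$\cG$, $M$, $p_k$, $m$ & grid, its size, weights, barycenter & Sec.~\ref{subsec:augmented}\\
$\Lambda$, $\kappa$, $Q$, $\cL$ & penalty weights, convex term, augmented loss & \eqref{eq:const2}--\eqref{eq:L}\\
$\mu$, $\beta$ & PL and smoothness constants of $\cL$ & Thm.~\ref{thm:main}\\
\bottomrule
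\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}
\begin{proof}
The number $\mu_\sharp/2$ is the smallest eigenvalue of
\[
  \Sigma\eqdef\begin{bmatrix}1+\Omega&-\underline c\sqrt\Omega\\
  -\underline c\sqrt\Omega&\underline c^{\,2}\end{bmatrix},
  \qquad\text{and}\qquad
  \Sigma^{-1}=\begin{bmatrix}1&\sqrt\Omega/\underline c\\
  \sqrt\Omega/\underline c&(1+\Omega)/\underline c^{\,2}\end{bmatrix}.
\]
Consider the direction $v$ with $v_\theta=0$, $v_{z_0}=0$ and, for $k\ge1$,
$v_{z_k}=-R_ks_k$ and $v_{d_k}=v_{z_k}-A_kv_{z_{k-1}}-e_k$. The derivative of
$(e,s)$ along $v$ is $(e,s)$, so $\inner{\nabla L_0}v=2L_0$. Moreover,
\[
  \norm v^2\le\frac{\norm s^2}{\underline c^{\,2}}
  +\Big(\norm e+\frac{\sqrt\Omega}{\underline c}\norm s\Big)^2
  \le\norm{\Sigma^{-1}}L_0=\frac{2L_0}{\mu_\sharp}.
\]
The Cauchy--Schwarz inequality gives $\norm{\nabla L_0}^2\ge2\mu_\sharp L_0$.

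For optimality, take the scalar model $f(x,\theta)=\bar ax$,
$g(x)=\underline cx$, and a unit eigenvector $(\alpha_1,\alpha_2)$ of $\Sigma$
for $\mu_\sharp/2$. Choose $z$ and then $d$ so that $s_k=(-1)^k\alpha_2$ and
$e_k=(-1)^k\alpha_1$. Then $L_0=N$ and
\[
  \tfrac12\norm{\nabla L_0}^2
  =2N\big(\alpha_1^2+(\sqrt\Omega\,\alpha_1-\underline c\,\alpha_2)^2\big)+O(1)
  =\mu_\sharp N+O(1),
\]
where the remainder comes from the derivatives in $z_0$ and $z_N$. Let
$N\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loc}}\label{pf:loc}
\begin{proof}
Let $\cI_t\eqdef\{0\le l\le N:|l-k|\le t\}$. The steps that contain a state
indexed by $\cI_t$ form the set
\begin{equation}\label{eq:Kt}
  \cK_t\eqdef\{1\le l\le N:k-t\le l\le k+t+1\}.
\end{equation}
Put $S_t\eqdef\sum_{l\in\cI_t}\norm{z_l-z_l^\star}^2$ and
$\varepsilon_0\eqdef\norm{\theta-\theta^\star}$. Fix $t<T$, and let
$j\eqdef2t+2\ge|\cK_t|$ and $B\eqdef S_{t+1}-S_t$. Write $\mathbf r(u)$ for the
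stack of the $r_l(u_{[l]})$, $l\in\cK_t$. Each state indexed by
$\cI_{t+1}\setminus\cI_t$ occurs in exactly one of these steps.

Let $u'$ be obtained from $u$ by replacing each $z_l$, $l\in\cI_t$, by a point of
$X'$ within $\delta$ of $z_l^\star$. Then
$\sum_{l\in\cK_t}\norm{u'_{[l]}-u^\star_{[l]}}^2\le B+j(\varepsilon_0^2+2\delta^2)$.
Definition~\ref{def:opt} and \eqref{eq:H} give
\[
  \norm{\mathbf r(u)}\le\norm{\mathbf r(u')}+\delta\sqrt j
  \le H\sqrt B+\big(H\varepsilon_0+\sqrt2H\delta+\nu+\delta\big)\sqrt j .
\]
Let $u''\in\cU$ be obtained from $u^\star$ by replacing each $z_l^\star$,
$l\in\cI_t$, by $z_l$. Its steps outside $\cK_t$ are those of $u^\star$, and
$\sum_{l\in\cK_t}\norm{u''_{[l]}-u_{[l]}}^2\le B+j\varepsilon_0^2$. By
\eqref{eq:ident},
\[
  \sigma\sqrt{S_t}\le\norm{\mathbf r(u'')-\mathbf r(u^\star)}
  \le H\sqrt B+H\varepsilon_0\sqrt j+\norm{\mathbf r(u)}+\nu\sqrt j
  \le2H\big(\sqrt B+\varepsilon\sqrt j\big),
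\]
where $\varepsilon\eqdef\varepsilon_0+\nu+2\delta$. Squaring gives
$S_t\le\Gamma(S_{t+1}-S_t+j\varepsilon^2)$. With
$\lambda\eqdef\Gamma/(1+\Gamma)$, this reads
$S_t\le\lambda\big(S_{t+1}+2(t+1)\varepsilon^2\big)$. Iterating over
$t=0,\dots,T-1$,
\[
  S_0\le\lambda^TS_T+2\varepsilon^2\sum_{i\ge1}i\lambda^i
  =\lambda^TS_T+2\Gamma(1+\Gamma)\varepsilon^2 .
\]
The claim follows from $S_0=\norm{z_k-z_k^\star}^2$, $S_T\le(2T+1)H^2$,
$\lambda\le e^{-1/(1+\Gamma)}$ and $2\Gamma(1+\Gamma)\le4\Gamma^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Q}}\label{pf:Q}
\begin{proof}
\emph{Step 1: stationarity.} Since $\sum_ka_k(p)=0$, the gradient of $W$ in
$p_k$ has the entries
\begin{equation}\label{eq:gradW}
  \nabla_kW(p)(\theta,x,x')=a_k(p)(\theta)+b_k(p)(\theta,x')-b_{k-1}(p)(\theta,x).
\end{equation}
It is linear in $p$, and $\norm{\nabla_kW(p)}_\infty\le6\max_l\norm{p_l}_1$. Let
$q_k$ be the Euclidean projection of $\hat p_k$ onto $\Delta$, and let
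$\zeta_k\eqdef\hat p_k-q_k$. The equation $\nabla Q(\hat p)=0$ reads
\begin{equation}\label{eq:reduced}
  \tilde\ell_k\eqdef\ell_k+h^2q_k+\Lambda\nabla_kW(\hat p)
  =-(\Lambda^2+h^2)\,\zeta_k .
\end{equation}
As $\zeta_k$ is normal to $\Delta$ at $q_k$,
\begin{equation}\label{eq:VI}
  \inner{\tilde\ell_k}{q_k-q^\circ}\le0\qquad\forall\,q^\circ\in\Delta .
\end{equation}
Let $\bar\zeta\eqdef\max_k\norm{\zeta_k}_1$. We have
$\norm{\ell_k+h^2q_k}_\infty\le2H^2\le\Lambda$ and
$\norm{\hat p_l}_1\le1+\bar\zeta$. Hence \eqref{eq:reduced} gives
$\Lambda^2\bar\zeta\le M\Lambda(7+6\bar\zeta)$. Since $\Lambda\ge12M$, it follows
that $\bar\zeta\le14M/\Lambda\le h^2$. Now insert
$\nabla_kW(\hat p)=\nabla_kW(q)+\nabla_kW(\zeta)$ into \eqref{eq:VI} and use
$\norm{q_k-q^\circ}_1\le2$. For all $k$ and all $q^\circ\in\Delta$, this gives
\begin{equation}\label{eq:tau}
  \inner{\nabla_kW(q)}{q_k-q^\circ}\le\frac{4H^2}\Lambda+12\bar\zeta
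  \le\frac{200H^2M}\Lambda=\frac{h^8}{25M^2}=:\tau .
\end{equation}

\emph{Step 2: a maximum principle for the mismatches.} Write $a_k=a_k(q)$ and
$b_k=b_k(q)$, and let $\pi\eqdef\frac1N\sum_lPq_l$. Fix $x^\circ\in X_h$, and let
$q^\circ$ give mass $\pi(\theta)$ to $(\theta,x^\circ,x^\circ)$. Then
$P(q_k-q^\circ)=a_k$ and $P^+q^\circ=P^-q^\circ$. Define
\[
  \Phi_k\eqdef\inner{b_k}{P^-(q_{k+1}-q^\circ)}\quad(1\le k<N),\qquad
  \Phi_0=\Phi_N\eqdef0 .
\]
Two probability vectors are at distance at most $\sqrt2$, so
$|\Phi_k|\le\sqrt2\norm{b_k}$. Also,
$\inner{b_k}{P^+(q_k-q^\circ)}=\norm{b_k}^2+\Phi_k$. By \eqref{eq:gradW},
inequality \eqref{eq:tau} becomes
\begin{equation}\label{eq:flux}
  \norm{a_k}^2+\norm{b_k}^2+\Phi_k-\Phi_{k-1}\le\tau\qquad(1\le k\le N).
\end{equation}
Whenever $\Phi_k\ge\Phi_{k-1}$, it gives $\norm{b_k}^2\le\tau$, and therefore
\[
  |\Phi_k|\le\sqrt{2\tau},\qquad\Phi_{k-1}\ge\Phi_k-\tau\ge-\sqrt{2\tau}-\tau .
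\]
The maximum of $\Phi$ is $\Phi_0=0$ or is attained at such an index $k$. The
minimum is $\Phi_N=0$ or is attained at the predecessor of such an index. Thus
$-\sqrt{2\tau}-\tau\le\Phi_l\le\sqrt{2\tau}$ for all $l$. Returning to
\eqref{eq:flux},
\[
  \norm{a_k}^2+\norm{b_k}^2\le2\tau+2\sqrt{2\tau}\le5\sqrt\tau=h^4/M .
\]
These vectors have at most $M$ entries, so $\norm{a_k}_1\le h^2$ and
$\norm{b_k}_1\le h^2$ for every $k$.

\emph{Step 3: construction of $U$, and (i).} Let $q_k(\cdot\mid\theta)$ be the
conditional law of $(x,x')$ under $q_k$, chosen arbitrarily if $Pq_k(\theta)=0$.
Put $q_k'(\theta,x,x')\eqdef\pi(\theta)\,q_k(x,x'\mid\theta)$. Then
$\norm{q_k'-q_k}_1=\norm{a_k}_1\le h^2$, so
$\norm{P^+q'_k-P^-q'_{k+1}}_1\le3h^2$.

Draw $\vartheta$ from $\pi$. Given $\vartheta$, build a Markov chain
$Y_1^-,Y_1^+,\dots,Y_N^-,Y_N^+$ in which $(Y_k^-,Y_k^+)$ has law
$q_k(\cdot\mid\vartheta)$, and $(Y_k^+,Y_{k+1}^-)$ is a maximal coupling of its
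two marginals. Averaging over $\vartheta$,
\[
  \Pr(Y_k^+\ne Y_{k+1}^-)=\tfrac12\norm{P^+q'_k-P^-q'_{k+1}}_1\le\tfrac32h^2 .
\]
Set $U\eqdef(\vartheta,Y_1^-,Y_1^+,Y_2^+,\dots,Y_N^+)$. Its step $U_{[k]}$
differs from $(\vartheta,Y_k^-,Y_k^+)$, whose law is $q_k'$, with probability at
most $\frac32h^2$. Hence
\begin{equation}\label{eq:law}
  \norm{\law(U_{[k]})-q_k}_1\le4h^2 .
\end{equation}
Together with $\bar\zeta\le h^2$, this proves (i).

\emph{Step 4: (ii).} Round the parameter and the states of a minimizer of $F$
over $\cU$ to the grids. Each step moves by at most $\sqrt3h$, so the resulting
configuration $\bar u$ satisfies
$\sqrt{F(\bar u)/N}\le\sqrt{\min_\cU F/N}+\sqrt3Hh$. Let $\bar p_k$ be the unit
mass at $\bar u_{[k]}$. Then $W(\bar p)=0$, and
\[
  \sum_k\inner{\ell_k}{\hat p_k}\le Q(\hat p)\le Q(\bar p)=F(\bar u)+Nh^2/2 .
\]
By (i) and $\norm{\ell_k}_\infty\le H^2$, we get
$\E F(U)\le F(\bar u)+6NH^2h^2$. Since $\sqrt3+\sqrt6<5$, (ii) follows.

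\emph{Step 5: (iii).} The set $\cK_{T-1}$ of \eqref{eq:Kt} has at most $2T$
elements. By \eqref{eq:law}, each $U_{[l]}$ falls outside the support of $q_l$
with probability at most $2h^2$. With probability at least $1-4Th^2$, therefore,
$U_{[l]}$ lies in the support of $q_l$ for all $l\in\cK_{T-1}$. By
\eqref{eq:VI}, each of these $U_{[l]}$ then minimizes $\tilde\ell_l$ over $\cG$.

On this event, let $t<T$, and let $u'$ be obtained from $U$ as in
Definition~\ref{def:opt}. Write $\cK_t=\{i,\dots,j\}$. Then
\[
  \sum_{l=i}^j\tilde\ell_l(U_{[l]})\le\sum_{l=i}^j\tilde\ell_l(u'_{[l]}).
\]
By \eqref{eq:gradW}, the terms $\nabla_lW(\hat p)$ telescope along any
configuration on the grid, with sum
\[
  \sum_{l=i}^ja_l(\hat p)(\theta)+b_j(\hat p)(\theta,z_j)
  -b_{i-1}(\hat p)(\theta,z_{i-1}).
\]
This sum is the same for $U$ and $u'$. Indeed, the parameter is unchanged, $z_j$
is unchanged unless $j=N$, $z_{i-1}$ is unchanged unless $i=1$, and
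$b_0=b_N=0$. Since the entries of $q_l$ lie in $[0,1]$, we conclude that
$F(U)\le F(u')+(2t+2)h^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
If $\nu=0$, then $\hat u=u^\star$ by \eqref{eq:uhat}.

(i) We have $\nabla F(\hat u)=0$ and $\nabla Q(\hat p)=0$, so \eqref{eq:slack}
gives $\nabla\cL(\hat\omega)=0$. Fix $\omega$, and put
\[
  v\eqdef u-\hat u,\qquad w\eqdef p-\hat p,\qquad
  t_k\eqdef u_{[k]}-m(p_k),\qquad\hat t_k\eqdef\hat u_{[k]}-m(\hat p_k).
\]
Let $\cI\eqdef\{k:\norm{v_{[k]}}>\rho/2\}$. Every $\hat u_{[k]}$ is within
$\rho/50$ of $u^\star_{[k]}$, so Lemma~\ref{lem:mono} applies to $u$, $\hat u$
and $\cI$. For $t\ne0$ we have $\nabla\psi(t)=2(\norm t-\rho/8)_+\,t/\norm t$.
Since $\norm{\hat t_k}\le\rho/8$, it follows that
$\inner{\nabla\psi(t_k)}{t_k-\hat t_k}\ge2\psi(t_k)$. Finally, $\kappa Q$ is
strongly convex with modulus $\kappa h^2=49H^4M$. Adding the three contributions
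to $G\eqdef\inner{\nabla\cL(\omega)}{\omega-\hat\omega}$ gives
\[
  G\ge\sigma^2D(v)-6H^2\sum_{k\in\cI}\norm{v_{[k]}}^2
  +48H^2\sum_{k=1}^N\psi(t_k)+49H^4M\norm w^2 .
\]
The linear map $m$ has norm at most $H\sqrt M$, and
$v_{[k]}=t_k-\hat t_k+m(w_k)$. Therefore
\[
  \norm{v_{[k]}}\le\sqrt{\psi(t_k)}+\rho/4+H\sqrt M\norm{w_k}.
\]
For $k\in\cI$ we have $\rho/4<\norm{v_{[k]}}/2$, so
$\norm{v_{[k]}}^2\le8\psi(t_k)+8H^2M\norm{w_k}^2$. The negative term is thus
absorbed, and
\begin{equation}\label{eq:RSI}
  G\ge\sigma^2D(v)+H^4M\norm w^2\ge\sigma^2\norm{\omega-\hat\omega}_N^2 .
\end{equation}
In particular, there is no other stationary point. Integrating \eqref{eq:RSI}
along the segment from $\hat\omega$ to $\omega$ gives the second inequality of
(i).

(ii) Since $\cL-F$ is convex and each $\nabla\ell_k$ is $4H^2$-Lipschitz,
\[
  \cL(\omega)-\cL(\hat\omega)\le G+2H^2D(v)\le\frac{3H^2}{\sigma^2}\,G ,
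\]
where the last step uses \eqref{eq:RSI} and $\sigma\le H$. Also,
$G\le\norm{\nabla\cL(\omega)}_*\norm{\omega-\hat\omega}_N
\le\norm{\nabla\cL(\omega)}_*\sqrt G/\sigma$, so
$G\le\norm{\nabla\cL(\omega)}_*^2/\sigma^2$. This proves \eqref{eq:PL}.

(iii) By \eqref{eq:norms}, $\nabla F$ is $8H^2$-Lipschitz in the stated norms.
The function $\psi$ is the squared distance to a ball, so $\nabla\psi$ is
$2$-Lipschitz. The linear map $\omega\mapsto(t_k)_k$ has squared norm at most
$2+H^2M\le3H^2M$, so the middle term of \eqref{eq:L} contributes at most
$144H^4M$. The maps $P$ and $P^\pm$ have squared norm at most $M$, so
$\norm{\nabla^2W}\le5M$, and $\nabla Q$ is $(h^2+\Lambda^2+5M\Lambda)$-Lipschitz.
The total is at most
$152H^4M+\kappa(1+\Lambda^2+5M\Lambda)\le2\kappa\Lambda^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}\label{pf:window}
\begin{proof}
Fix $u\in\cU$, and let
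$\varepsilon_l\eqdef\norm{r_l(u_{[l]})-r_l(u^\star_{[l]})}/\sqrt{\bar\gamma}$.
This number bounds both $\norm{z_l-f(z_{l-1},\theta)-d_l^\star}$ and
$\norm{g(z_l)-g(z_l^\star)}$. Below, $C'$ and $C''$ depend only on $T_0$ and
$H_0$.

Let $k$ be informative, and let $x_l$ be the run that defines
$\Upsilon_k(\theta,z_k)$. Then $x_k=z_k$ and
$\norm{x_l-z_l}\le H_0\norm{x_{l-1}-z_{l-1}}+\varepsilon_l$. Moreover,
$\norm{g(x_l)-g(z_l^\star)}\le H_0\norm{x_l-z_l}+\varepsilon_l$. Hence
\[
  \upsilon\norm{(\theta,z_k)-(\theta^\star,z_k^\star)}
  \le C'\sum_{l=k+1}^{k+T_0}\varepsilon_l .
\]
Given a step $j$, the hypothesis at $\min\{j-1,N-T_0\}$ provides an informative
$k$ with $j-2T_0<k<j$. Propagate the last bound from $k$ to $j$ by means of
\[
  \norm{z_l-z_l^\star}\le
  H_0\norm{(\theta,z_{l-1})-(\theta^\star,z_{l-1}^\star)}+\varepsilon_l .
\]
This gives
$\upsilon\norm{u_{[j]}-u^\star_{[j]}}\le C''\sum_{|l-j|\le2T_0}\varepsilon_l$.
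Squaring and summing over $j$ yields
$\upsilon^2D(u-u^\star)\le\big(C''(4T_0+1)\big)^2\sum_l\varepsilon_l^2$, which is
\eqref{eq:ident}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}
\begin{proof}
Take $n_x=n_y=n_\theta+1$, $\Theta=[-2,2]^{n_\theta}$, $X=[-1,1]^{n_x}$,
$g(x)=x$ and $y_k=0$. Let $\phi:\R^{n_\theta}\to[0,1]$ be smooth, equal to $1$
for $\norm t\le\frac12$ and supported in the open unit ball. The map
$\Psi(t)\eqdef(\phi(t)\,t,\ 1-\phi(t))$ satisfies
$\norm{\Psi(t)}\ge\min\{\norm t,\frac13\}$. For each point $\theta^j$ of
$\{-1+2i/K:i=1,\dots,K\}^{n_\theta}$, define
\[
  f_j(x,\theta)\eqdef x+\Psi_j(\theta),\qquad
  \Psi_j(\theta)\eqdef K^{-2}\,\Psi\big(K(\theta-\theta^j)\big).
\]
This model generates the record with $\theta^\star=\theta^j$ and $z_k^\star=0$.
The map $\Psi_j$ and its first two derivatives are bounded uniformly in $K$ and
$j$, so $H$ and $H_0$ can be chosen independently of them. The matrices $A_k$ and
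$C_k$ are identities.

On $\Theta$ we have
$\norm{\Psi_j(\theta)}\ge K^{-2}\norm{\theta-\theta^j}/(9\sqrt{n_\theta})$. The
two-step output $(x+\Psi_j,\,x+2\Psi_j)$ has norm at least
$\frac13\norm{(x,\Psi_j)}$. Proposition~\ref{prop:window} with $T_0=2$ therefore
gives Assumption~\ref{ass:ident} with $\sigma=c/K^2$.

Answer the queries of the method according to the map
$(x,\theta)\mapsto x+K^{-2}(0,\dots,0,1)$. This map agrees with $f_j$, together
with all derivatives, whenever $\theta$ is outside the open ball of radius $1/K$
around $\theta^j$. These $K^{n_\theta}=(c/\sigma)^{n_\theta/2}$ balls are
disjoint, so at least two of them contain no queried parameter. The method
returns the same estimate for the two corresponding models, whose true
parameters are at least $2/K$ apart.
\end{proof}

\end{document}
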